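# Worst-Case Forecast Risk of Linearized MIDAS Relative to Nonparametric MIDAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rho, Liu and Ahn (2020) estimate mixed data sampling (MIDAS) weights by least squares on a polynomial of degree $L$ and $K$ Fourier frequencies. In their simulations this beats the penalized estimator of Breitung and Roling (2015). This paper determines how far that ranking extends to all weight vectors, when $L$ is fixed and both $K$ and the penalty are tuned optimally.

First, consider Gaussian short-memory regressors that are independent across periods, and risks that diverge more slowly than the sample size and the frequency ratio $m$. The worst-case ratio of in-sample forecast risks is then asymptotically $1.3409\ldots$ for every $L\ge2$. With Gaussian errors, no dictionary with polynomially many models of each dimension does better, however the model is selected.

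Second, for designs whose Gram matrix is comparable to an AR(1) covariance with root in $[0,1]$, we find the exact order of the worst-case ratio for every $L$. The lowest degree that keeps it bounded in $m$ is two for a fixed stable root and five for a unit root.

*key words*: Forecasting; Fourier flexible form; lower bound; mixed data sampling regression model; smoothing spline.

## 1 Introduction

A MIDAS regression relates a low-frequency outcome to $m$ high-frequency observations. When $m$ is large, the $m$ weights must be regularized. Breitung and Roling (2015), hereafter B&R, penalize their second differences. Rho, Liu and Ahn (2020), hereafter RLA, restrict them to the span of a polynomial of degree $L$ and $K$ pairs of trigonometric functions. This linearized estimator needs only ordinary least squares, which is why RLA build their panel clustering procedure on it.

RLA support this choice with simulations on five weight shapes, in which the linearized estimator is generally the more accurate one. They use $L=2$ by default, search over $L\le4$ in a second experiment, and take $L=1$ in their application. Simulations cannot tell how much is lost on other shapes, whether the degree matters, or whether another dictionary would be safer. This paper answers these questions by comparing the best risks of the two methods at the same weight vector and taking the worst case over all vectors.

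The first result is a sharp constant. Suppose the regressors are Gaussian, have short memory and are independent across periods. Suppose also that the risk, in units of the error variance, is large but small relative to $m$ and the sample size $T$. Then $L=2$ loses at most the factor $\Gamma^*=1.3409\ldots$ against B&R, asymptotically, at every weight vector. With Gaussian errors, every dictionary with polynomially many models of each dimension loses this factor somewhere. In this regime, therefore, RLA's ranking cannot hold for all weights, but their default degree already has the best possible guarantee.

The second result shows that the required degree depends on the persistence of the regressor. Suppose the Gram matrix is comparable to an AR(1) covariance, which requires $T\ge m$. For a fixed stable root, the worst-case ratio has order $m$ for $L=0$ and $m^{5/9}$ for $L=1$, and it is bounded for $L\ge2$. For a unit root, it has order $m^{7/13}$ for $L=1$ and $m^{1/13}$ for $L=2,3,4$, and it is bounded only from $L=5$ on. Theorem 2 covers every root in $[0,1]$.

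Both results rest on one identity. Modulo a quadratic polynomial, the inverse of B&R's penalty matrix is diagonal in the Fourier basis. The results concern RLA's estimation step and make no claim about their clustering theorems.

Section 2 defines the estimators and their risks. Section 3 reviews related work and states the results, and Section 4 concludes. All proofs are in the supplementary material.

The following notation is used. The Euclidean and operator norms are $\|\cdot\|$, and $\|u\|_\Sigma^2=u'\Sigma u$. The distance from $u$ to a subspace $V$ is $\operatorname{dist}(u,V)$, or $\operatorname{dist}_\Sigma(u,V)$ in the norm $\|\cdot\|_\Sigma$. Positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Linearized and Nonparametric MIDAS

Consider the model
$$y=X\beta+\varepsilon .$$
Row $t$ of the $T\times m$ matrix $X$ holds the high-frequency observations of period $t$, indexed by $j=0,\dots,m-1$, with $m\ge3$. Given $X$, the errors have mean zero and covariance $\sigma^2I$. The risk of an estimator is its in-sample forecast risk,
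$$\sigma^{-2}E\big(\|X(\hat\beta-\beta)\|^2\mid X\big).$$

Let $V_{L,K}\subset\mathbb R^m$ be spanned by $j^l$ for $0\le l\le L$ and by $\sin(2\pi kj/m)$ and $\cos(2\pi kj/m)$ for $1\le k\le K$. The linearized estimator is least squares on $V_{L,K}$. Its best risk at degree $L$ is
$$R_L(\beta)=\min_{0\le K\le m/2}\Big\{\sigma^{-2}\operatorname{dist}(X\beta,XV_{L,K})^2+\dim XV_{L,K}\Big\}.$$
The largest $K$ gives all of $\mathbb R^m$, so $R_L(\beta)\le N:=\min(m,T)$.

Let $D$ be the $(m-2)\times m$ matrix of second differences, and let $\Omega=D'D$. The B&R estimator is
$$\hat\beta_\lambda=(X'X+\lambda\Omega)^{-1}X'y,\qquad\lambda>0 .$$
It is well defined when $X$ is injective on affine sequences, which holds almost surely in all settings below. Write $R^\lambda(\beta)$ for its risk and $R_{BR}(\beta)=\inf_\lambda R^\lambda(\beta)$. Affine sequences are not penalized, so $R_{BR}(\beta)\ge2$. The worst-case ratio is
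$$\Gamma_L(X)=\sup_{\beta\in\mathbb R^m}\frac{R_L(\beta)}{R_{BR}(\beta)} .$$

**Remark 1.** The opposite comparison is elementary. If $X$ has full column rank and $2\le L<m$, then $\sup_\beta R_{BR}/R_L=m/(L+1)$. Indeed, $R_{BR}\le m$ and $R_L\ge L+1$ always hold. A quadratic $\beta$ has $R_L=L+1$, and letting its amplitude grow forces $\lambda\to0$ and $R_{BR}\to m$.

## 3 Risk Comparisons

### 3.1 Literature Review on Series and Penalized Estimators

The Fourier flexible form is due to Gallant (1981). The closest earlier work is Eubank and Speckman (1990), who study polynomial-trigonometric regression for a curve observed in noise. They show that the polynomial terms remove boundary bias and restore the usual convergence rates, with a quadratic sufficing for twice differentiable curves. Rice and Rosenblatt (1983) show that the cubic smoothing spline attains its fastest rate only under boundary conditions on the second and third derivatives. These are rate statements under smoothness assumptions, and they do not involve a persistent regressor. Carter, Eagleson and Silverman (1992) obtain efficiency constants for smoothing splines, but in terms of maximum risk over a smoothness class.

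For comparisons at every parameter value, Dhillon et al. (2013) prove that principal component regression is within a factor four of ridge regression. Wu et al. (2025) prove constant-factor domination of ridge regression by gradient descent. In both cases the competitor is built from the same spectral decomposition as the ridge estimator. A MIDAS dictionary, such as RLA's or those of Babii, Ghysels and Striaukas (2022), is fixed before the regressor is seen. To our knowledge, neither the sharp constant nor the orders below have been obtained for such a dictionary.

Three classical ideas are used in the proofs. Subtracting Bernoulli polynomials to remove boundary jumps goes back to Krylov and Lanczos (see Lanczos, 1966). Comparing projections with linear smoothers when signal and noise have equal size is familiar from Donoho, Liu and MacGibbon (1990). Lemma 5 uses the uncertainty principle of Donoho and Stark (1989).

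### 3.2 Short-memory regressors

**Assumption 1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma=(\gamma_{i-j})$. The autocovariance sequence $\gamma$ is fixed, with $\sum_s|\gamma_s|<\infty$ and $f_0=\sum_{s\in\mathbb Z}\gamma_s>0$. Also $N=\min(m,T)\to\infty$.

Assumption 1 allows any stable AR(1) within periods, and it allows $m>T$. Define
$$h(x)=\frac{x^4}{1+x^4},\qquad I_0=\int_0^\infty(1-h)^2\,dx=\frac{3\pi}{8\sqrt2},\qquad \Gamma^*=\max_{a>0}\frac{a}{I_0+\int_0^ah^2\,dx}.$$
Numerically, $\Gamma^*=1.3409\ldots$, and the maximizer is $a^*\approx1.586$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1/2)$. Probabilities refer to $X$.*

*(a) Let $L\ge2$. There is $c>0$, depending only on $\epsilon$ and $\gamma$, such that with probability tending to one*
$$R_L(\beta)\le(\Gamma^*+\epsilon)R_{BR}(\beta)+L+3\qquad\text{for every }\beta\text{ with }R_{BR}(\beta)\le cN .$$
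*On the same event, $\Gamma_L(X)$ is bounded by a constant depending only on $c$ and $L$.*

*(b) Suppose the errors are Gaussian. Let $\mathcal F$ be a family of subspaces of $\mathbb R^T$, possibly depending on $X$. Suppose that for a fixed $a_0$ and every $r$, it has at most $(r+1)^{a_0}$ members of dimension at most $r$. Let $n\to\infty$ with $n=o(N)$. With probability tending to one, there is a $\beta$ such that*
$$R_{BR}(\beta)\le(1+\epsilon)\,n/\Gamma^*,$$
*while least squares on a member of $\mathcal F$, selected from the data by any rule, has risk at least $(1-\epsilon)n$.*

Part (b) applies to the family of all $XV_{L,K}$, with $a_0=2$. It also applies to the nested models of any ordered dictionary, including Legendre polynomials and the eigenvectors of B&R's own smoother. None of these improves on the constant that $L=2$ attains.

**Remark 2.** The upper bounds do not require knowing the best $K$. With Gaussian errors and known $\sigma^2$, Mallows' $C_p$ over nested projections has risk at most $R+C\sqrt{1+R}$, where $R$ is the best risk in the family and $C$ is universal (Kneip, 1994; see Chernousova, Golubev and Krymova, 2013, for this form). In that setting, part (a) holds for the $C_p$ choice of $K$ with $2\epsilon$ in place of $\epsilon$ and a larger additive constant. Theorem 2's upper bounds carry over in the same way.

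### 3.3 Persistent regressors

For $d\in[0,1]$, let $\Sigma_d$ be the covariance matrix of $x_0,\dots,x_{m-1}$, where $x_j=dx_{j-1}+u_j$. The $u_j$ have unit variance and are uncorrelated with each other and with $x_0$. The initial variance $\sigma_0^2$ may be any number in $[1,(1-d^2)^{-1}]$, or any number at least one if $d=1$. This covers both a process restarted in each period and a stationary one.

**Assumption 2.** For some $\kappa\ge1$ and some scale $s_0>0$, $\ \kappa^{-1}\Sigma_d\preceq s_0X'X\preceq\kappa\Sigma_d$.

Assumption 2 is deterministic and requires $T\ge m$. For independent $N(0,\Sigma_d)$ rows and $T\ge16m$, it holds with $\kappa=4$ with probability at least $1-2e^{-T/32}$. Define the memory of the regressor within the lag window by
$$\tau=\min\{m,(1-d)^{-1}\}.$$

**Theorem 2.** *Under Assumption 2, $\Gamma_L(X)\asymp G_L$, with constants depending only on $L$ and $\kappa$, where $G_L$ is given in the second column below.*

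| Degree | $G_L$ | Order for fixed $d<1$ | Order for $d=1$ |
|---|---|---|---|
| $L=0$ | $m$ | $m$ | $m$ |
| $L=1$ | $\max\{m^{5/9}\tau^{-2/9},\ m^{5/13}\tau^{2/13}\}$ | $m^{5/9}$ | $m^{7/13}$ |
| $L=2,3,4$ | $\tau^{1/13}$ | $1$ | $m^{1/13}$ |
| $L\ge5$ | $1$ | $1$ | $1$ |

Degree five is thus the lowest whose guarantee is uniform in the persistence, and the cubic and quartic terms do not improve the order. The exponent $1/13$ is small, however. The large gain comes from moving from $L=1$ to $L=2$, since $G_1\ge m^{5/11}$ for every $d$.

**Remark 3.** Under Assumption 2, the loss is equivalent to a multiple of the out-of-sample loss $\|\hat\beta-\beta\|^2_{\Sigma_d}$, so Theorem 2 holds for that loss too. For fixed $d<1$ it also holds for $\|\hat\beta-\beta\|^2$, with constants depending on $d$. The lower bounds are attained by positive decreasing weights. For $L\ge1$, adding an affine sequence changes neither risk, and the example for $L=0$ is itself affine.

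### 3.4 Circulant and seasonal designs

The last result separates the role of the regressor's spectrum from that of the ends of the lag window.

**Proposition 1.** *Suppose $X'X$ is circulant, with eigenvalue $f_k>0$ at frequency $2\pi k/m$, for $|k|\le m/2$.*

*(a) If $\sin^4(\pi k/m)/f_k$ is nondecreasing in $|k|$, then $R_L(\beta)\le2R_{BR}(\beta)+L$ for all $\beta$ and all $L\ge2$.*

*(b) For every $L$ and every $m>2L+4$, there is a circulant design with $\Gamma_L(X)\ge m/(2L+12)$. Its Gram matrix is the covariance of $\lfloor L/2\rfloor+1$ seasonal cycles plus white noise.*

Part (a) allows an arbitrarily tall spectral peak at frequency zero. The factor $\tau^{1/13}$ in Theorem 2 is therefore an effect of the ends of the window. Part (b) shows that no fixed degree protects against all stationary regressors.

## 4 Conclusion

This paper compared linearized and nonparametric MIDAS at every weight vector. In the Gaussian short-memory regime of Theorem 1, a quadratic term limits the asymptotic risk ratio to $1.3409\ldots$, and no polynomial-size dictionary does better. For designs comparable to an AR(1), a linear term alone can lose a power of $m$, and a guarantee that is uniform up to the unit root needs exactly degree five. We have not determined the sharp constant for unit-root regressors or the exact orders when $T<m$.

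---

# Supplementary Material

## A Proofs

Set $\sigma=1$ and $S=X'X$. Multiplying $X$ by a constant only rescales $\beta$ and $\lambda$. We therefore divide $X$ by $\sqrt{Tf_0}$ under Assumption 1, and take $s_0=1$ under Assumption 2.

**The B&R estimator.** Let $b=E\hat\beta_\lambda$ and $g=\beta-b$. The normal equations give
$$\lambda\Omega b=Sg,\qquad R^\lambda(\beta)=\|Xg\|^2+v(\lambda),\tag{1}$$
where $v(\lambda)$ is the variance term.

Diagonalize $S$ and $\Omega$ simultaneously. This gives $0=\alpha_1=\alpha_2<\alpha_3\le\cdots$ and an orthonormal basis $\phi_1,\phi_2,\dots$ of the column space of $X$. The smoother $X(S+\lambda\Omega)^{-1}X'$ has eigenvectors $\phi_j$ and eigenvalues $s_j=(1+\lambda\alpha_j)^{-1}$, and $v(\lambda)=\sum_js_j^2$. The count $n_X(x)=\#\{j:\alpha_j<x\}$ is the number of negative eigenvalues of $\Omega-xS$.

If $S\succ0$, then $g=\lambda(S+\lambda\Omega)^{-1}\Omega\beta$, and hence
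$$\|Xg\|\le\lambda\|\Omega\beta\|_{S^{-1}}.\tag{2}$$

**Fourier notation.** For integers $-m/2<k\le m/2$, put $\zeta_k=e^{-2\pi ik/m}$ and $\hat u_k=m^{-1/2}\sum_ju_j\zeta_k^j$. The cyclic shift $(Uu)_j=u_{j-1\bmod m}$ has multiplier $\zeta_k$. Let $\nabla=I-U$ and $\Omega_c=(\nabla^2)'\nabla^2$. The multiplier of $\Omega_c$ is
$$\mu_k=|1-\zeta_k|^4=16\sin^4(\pi k/m).$$
The vector $Db$ consists of coordinates $2,\dots,m-1$ of $\nabla^2b$. Thus $\Omega\preceq\Omega_c$, and the two forms agree when coordinates $0$ and $1$ of $\nabla^2b$ vanish. Write $\Omega_c^+$ for the pseudoinverse, $P_K$ for the orthogonal projection on $V_{0,K}$, and $Q_K=I-P_K$.

For $l\ge1$, define $p_l$ by $\hat p_{l,0}=0$ and $\hat p_{l,k}=m^{-1/2}(1-\zeta_k)^{-l}$ for $k\neq0$. Then $(\nabla p_1)_j=-1/m$ for $j\ge1$, and $\nabla p_l=p_{l-1}$. By induction, $p_l$ is a polynomial of degree at most $l$ on $\{0,\dots,m-1\}$.

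### A.1 Lemmas

**Lemma 1.** *Every $b\in\mathbb R^m$ can be written as*
$$b=\Omega_c^+\Omega b+c_0\mathbf 1+c_1p_1+c_2p_2,\qquad c_2=-\sum_j(Db)_j .$$

*Proof.* Let $z$ be $\nabla^2b$ with its first two coordinates, $y_0$ and $y_1$, replaced by zero. Then $\Omega b=(\nabla^2)'z$. For $k\ne0$,
$$\hat b_k=\frac{\hat z_k+m^{-1/2}(y_0+y_1\zeta_k)}{(1-\zeta_k)^2}=\frac{(\widehat{\Omega b})_k}{\mu_k}+(y_0+y_1)\hat p_{2,k}-y_1\hat p_{1,k}.$$
The coordinates of $\nabla^2b$ sum to zero, so $y_0+y_1=-\sum_jz_j$. ∎

**Lemma 2.** *Under Assumption 1, for each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following hold with probability tending to one, where $M=\lfloor c_\eta N\rfloor$.*

*(i) $|\langle Xu,X\tilde u\rangle-\langle u,\tilde u\rangle|\le\eta\|u\|\|\tilde u\|$ for all $u,\tilde u\in V_{0,M}$.*

*(ii) $\|X\Omega_c^+Q_MX'\|\le C/\mu_M$, where $C$ depends only on $\gamma$.*

*(iii) $(1-\eta)(2\pi k/m)^4\le\mu_k\le(2\pi k/m)^4$ for $|k|\le M$.*

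*Proof.* Part (iii) holds for small $c_\eta$.

For (i), let $u\in V_{0,M}$ be a unit vector. Then $\max_ju_j^2\le(2M+1)/m$ and $\|U^su-u\|\le2\pi|s|M/m$. The noncyclic sum $\sum_ju_ju_{j+s}$ therefore differs from one by at most $\min\{2,C|s|(2M+1)/m\}$. By dominated convergence, $u'\Sigma u/f_0$ is uniformly close to one when $c_\eta$ is small.

The singular values of a standard Gaussian $T\times r$ matrix lie in $\sqrt T\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $r=2M+1$ and $x=\sqrt{c_\eta T}$ gives (i) for $u=\tilde u$. The general case follows by symmetry of the bilinear form.

For (ii), write $X=Z\Sigma^{1/2}/\sqrt{Tf_0}$ with $Z$ standard Gaussian, and let $\Lambda=\Sigma^{1/2}\Omega_c^+Q_M\Sigma^{1/2}$. Since $\|\Sigma\|\le\sum_s|\gamma_s|$ and $\mu_k\asymp(k/m)^4$, we have $\|\Lambda\|\le C/\mu_M$ and $\operatorname{tr}\Lambda\le CM/\mu_M$. The Chevet–Gordon inequality and Gaussian concentration give
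$$\|Z\Lambda^{1/2}\|\le2\sqrt{T\|\Lambda\|}+\sqrt{\operatorname{tr}\Lambda}$$
with probability at least $1-e^{-T/2}$. As $M\le T$, this proves (ii). ∎

The next three lemmas concern Theorem 2. Write $\Sigma=\Sigma_d$ and
$$q=m/\tau=\max\{1,m(1-d)\},\qquad \nu(t)=m^{-6}t^4(q+t)^2 .$$
The matrix $A=I-dU$ has multiplier $a_k=1-d\zeta_k$, with $|a_k|^2=(1-d)^2+d|1-\zeta_k|^2$. For $k\ne0$ it follows that
$$|a_k|\asymp(q+|k|)/m,\qquad \nu_k:=\mu_k|a_k|^2\asymp\nu(|k|).$$
The autoregressive recursion gives
$$\|w\|_{\Sigma^{-1}}^2=\frac{w_0^2}{\sigma_0^2}+\sum_{j\ge1}(w_j-dw_{j-1})^2,\qquad \|u\|_\Sigma^2=\sigma_0^2\theta_0^2+\sum_{j\ge1}\theta_j^2,\tag{3}$$
where $\theta_j=\sum_{i\ge j}d^{i-j}u_i$. In particular, $\Sigma\succeq I/4$, and
$$\|A'\theta\|_\Sigma=\|\theta\|\quad\text{whenever }\theta_0=0.\tag{4}$$

**Lemma 3.** *For $L\ge1$, $1\le K\le m/4$ and every $b$,*
$$\operatorname{dist}_\Sigma(b,V_{L,K})^2\le C\,E_L(K)\,\nu(K)^{-2}\,\|\Omega b\|_{\Sigma^{-1}}^2,$$
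*where $E_1(K)=K^5(q+K)^2/q^2$, $E_L(K)=1+K/q$ for $2\le L\le4$, and $E_L(K)=1$ for $L\ge5$.*

*Proof.* We first show that every $u$ satisfies
$$\operatorname{dist}_\Sigma(u,V_{0,K})^2\le2\sum_{|k|>K}(k/K)^2\,|\hat u_k/a_k|^2.\tag{5}$$
Set $\hat\theta_k=\hat u_k/\bar a_k$ for $|k|>K$. For $|k|\le K$, set $\hat\theta_k=-(2K+1)^{-1}\sum_{|l|>K}\hat\theta_l$. Then $\theta$ is real, $\theta_0=0$, and $u-A'\theta\in V_{0,K}$. By (4), the squared distance is at most
$$\sum_{|k|>K}|\hat\theta_k|^2+(2K+1)^{-1}\Big(\sum_{|k|>K}|\hat\theta_k|\Big)^2 .$$
The Cauchy–Schwarz inequality and $\sum_{|k|>K}(K/k)^2\le2K$ give (5).

Now let $w=\Omega b$, normalized so that $\|w\|_{\Sigma^{-1}}\le1$. Let $z$ be $Aw$ with coordinate $0$ replaced by zero, and let $J$ be that coordinate. By (3), $\|z\|\le1$. Moreover,
$$J=w_0-dw_{m-1}=(1-d^m)w_0-\sum_{j\ge1}d^{m-j}z_j .$$
Both $(1-d^m)^2\sigma_0^2$ and $\sum_{j\ge1}d^{2(m-j)}$ are at most $\tau$, so $J^2\le2\tau$.

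*Degrees $L\ge2$.* By Lemma 1, it suffices to approximate $u=\Omega_c^+w$. For $k\neq0$,
$$|\hat u_k/a_k|=|\hat z_k+Jm^{-1/2}|/\nu_k .$$
Since $\nu(|k|)\ge(k/K)^4\nu(K)$ for $|k|>K$, inequality (5) gives the bound
$$C\nu(K)^{-2}(1+J^2K/m)\le C\nu(K)^{-2}(1+K/q).\tag{6}$$
This settles $2\le L\le4$, and also $L\ge5$ when $K\le q$.

*Degrees $L\ge5$ with $K>q$.* Because $\mu_k=(1-\zeta_k)^4/\zeta_k^2$, the quintic $p_5-2p_4+p_3$ has Fourier coefficients $m^{-1/2}/\{(1-\zeta_k)\mu_k\}$. Subtract $J$ times this quintic from $u$. The term $Jm^{-1/2}$ is then multiplied by
$$1-\frac{a_k}{1-\zeta_k}=-\frac{(1-d)\zeta_k}{1-\zeta_k},$$
whose modulus is at most $q/K$ for $|k|>K$. The term $J^2K/m$ in (6) becomes at most $2q/K\le2$.

*Degree $L=1$.* We must also approximate $c_2p_2$. Let $\pi_j=j^2/2-\bar\pi$, with the constant $\bar\pi$ chosen so that $\sum_jd^j\pi_j=0$. Then $D\pi=\mathbf 1$, so $c_2=-\langle w,\pi\rangle$. Since $|\pi_j|\le m^2$, formula (3) gives $c_2^2\le\|\pi\|_\Sigma^2\le m^5\tau^2$. By (5),
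$$\operatorname{dist}_\Sigma(p_2,V_{0,K})^2\le Cm^5K^{-3}(q+K)^{-2}.$$
The product of these two bounds is $CE_1(K)\nu(K)^{-2}$, which also dominates (6). ∎

**Lemma 4.** *Under Assumption 2, if $\lambda=1/\nu(t)$ with $t>0$, then $c\min(m,t)\le v(\lambda)\le C(1+t)$.*

*Proof.* Use the coordinates $\theta$ of (3). The quadratic forms $u'(\Omega-x\Sigma)u$ and $\sum_k(\nu_k-x)|\hat\theta_k|^2$ agree on the subspace
$$\theta_0=(\nabla^2A'\theta)_0=(\nabla^2A'\theta)_1=0 .$$
This subspace has codimension at most three, so the numbers of negative eigenvalues of the two forms differ by at most three. Combining this with Assumption 2, $\nu_k\asymp\nu(|k|)$ and $n_X\ge2$ gives
$$c\min(m,t)\le n_X(\nu(t))\le C(1+t)\qquad(t>0).$$
The lower bound follows from $v(\lambda)\ge n_X(1/\lambda)/4$. For the upper bound, the $\alpha_j$ below $\nu(t)$ contribute at most $C(1+t)$. Those in $[\nu(2^it),\nu(2^{i+1}t))$ contribute at most $C(1+2^{i+1}t)2^{-8i}$. Sum over $i\ge0$. ∎

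**Lemma 5.** *Let $s=L+1$ and $2K+1\le m/(2s)$. Let $z$ be $\nabla^sb$ with its first $s$ coordinates replaced by zero. Then*
$$\operatorname{dist}(b,V_{L,K})\ge2^{-s}\Big(\frac{|\sum_jz_j|}{\sqrt{2s}}-\|z\|\Big).$$

*Proof.* Let $p$ be a polynomial of degree at most $L$, and let $u\in V_{0,K}$. The vector $y=\nabla^s(b-p)-z$ is supported on $\{0,\dots,s-1\}$, and $\sum_jy_j=-\sum_jz_j$. Since $|\hat y_k|^2\le s\|y\|^2/m$, we have $\|P_Ky\|^2\le\|y\|^2/2$. As $\nabla^su\in V_{0,K}$,
$$2^s\|b-p-u\|\ge\|y+z-\nabla^su\|\ge\|y\|/\sqrt2-\|z\| .$$
Finally, $\|y\|\ge|\sum_jz_j|/\sqrt s$. ∎

### A.2 The Sharp Constant

Write $\Gamma=\Gamma^*$. By its definition,
$$\int_0^\infty(1-\Gamma h^2)_+\,dx=\max_{a>0}\Big(a-\Gamma\int_0^ah^2\,dx\Big)=\Gamma I_0.\tag{7}$$
Fix a small $\eta$ and work on the event of Lemma 2. The constants $C$ in this section do not depend on $\eta$.

Given $\lambda$, put $t=(m/2\pi)\lambda^{-1/4}$ and $h_k=\lambda\mu_k/(1+\lambda\mu_k)$. By (iii),
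$$h\big((1-\eta)k/t\big)\le h_k\le h(k/t)\quad(|k|\le M),\qquad \frac1{\lambda\mu_M}\le2(t/M)^4.\tag{8}$$
On $V_{0,k}$ with $k\le M$, part (i) gives $u'\Omega u\le\mu_k\|Xu\|^2/(1-\eta)$. Hence $\alpha_j\le\mu_{\lfloor j/2\rfloor}/(1-\eta)$ for $j\le2M+1$. For these $j$,
$$s_j\ge(1-\eta)\{1-h(\lfloor j/2\rfloor/t)\},\qquad 1-s_j\le\frac{h(\lfloor j/2\rfloor/t)}{1-\eta}.\tag{9}$$

**Proof of Theorem 1(a).** Fix $\beta$ and $\lambda$ with $R^\lambda(\beta)\le\eta M/16$. By (9), $v(\lambda)\ge\min(t,M)/16$, so $t\le\eta M$. Comparing the sum of the squared bounds in (9) with an integral gives
$$v(\lambda)\ge(1-\eta)^2\{2(1-\eta)tI_0-1\}.\tag{10}$$

Choose $K\in\{0,\dots,M\}$ at random, with
$$P(K<k)=\min(1,\Gamma h_k^2),\qquad1\le k\le M.$$
This is possible because $h_k$ increases with $k$. We bound the average risk over $K$, which is at least $R_L(\beta)$.

*Dimension.* By (7), (8) and (10),
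$$E(2K+1)=1+2\sum_{k=1}^M(1-\Gamma h_k^2)_+\le1+\frac{2t\,\Gamma I_0}{1-\eta}\le1+(\Gamma+C\eta)\{v(\lambda)+1\}.\tag{11}$$

*Bias.* Put $e=Xg$ and $u=P_MX'e$, and let $u_K=Q_K(I+\lambda^{-1}\Omega_c^+)u$. The Fourier coefficients of $u_K$ are $\hat u_k/h_k$ for $K<|k|\le M$ and zero otherwise. Therefore $E\|u_K\|^2\le\Gamma\|u\|^2$.

By (1) and Lemma 1, $b$ differs from $\lambda^{-1}\Omega_c^+X'e$ by a quadratic polynomial. Modulo $XV_{2,K}$, it follows that
$$X\beta=e+Xb\equiv(e-Xu)+Xu_K+\lambda^{-1}X\Omega_c^+Q_MX'e.\tag{12}$$
By (ii) and (8), the last term has norm at most $C\eta^4\|e\|$.

For $\tilde u\in V_{0,M}$ we have $\langle e,X\tilde u\rangle=\langle u,\tilde u\rangle$. Part (i) then gives
$$\|e-Xu\|^2\le\|e\|^2-(1-\eta)\|u\|^2,\qquad|\langle e-Xu,Xu_K\rangle|\le\eta\|u\|\|u_K\|,$$
and $\|Xu_K\|^2\le(1+\eta)\|u_K\|^2$. The first inequality also shows that $\|u\|^2\le\|e\|^2/(1-\eta)$. Substituting in (12),
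$$E\operatorname{dist}(X\beta,XV_{L,K})^2\le\|e\|^2+(\Gamma-1)\|u\|^2+C\eta\|e\|^2\le(\Gamma+C\eta)\|e\|^2.\tag{13}$$

Add (11) and (13), and use $\dim XV_{L,K}\le2K+1+L$. For small $\eta$ this gives
$$R_L(\beta)\le(\Gamma+\epsilon)R^\lambda(\beta)+L+3 .$$
Taking the infimum over $\lambda$ proves the first claim, with $c=\eta c_\eta/32$. The second claim follows from $R_{BR}\ge2$ when $R_{BR}\le cN$, and from $R_L\le N$ otherwise. ∎

**Proof of Theorem 1(b).** Choose $\lambda$ so that $t=n/(2a^*)$. Then $t\to\infty$ and $t=o(M)$.

*The variance of B&R.* Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $X\Omega_c^+X'$. Consider the subspace of mean-zero vectors on which the first two coordinates of $\nabla^2u$ vanish. It has codimension at most three, and there $u'\Omega u=u'\Omega_cu$. The min-max principle gives $1/\alpha_{j+3}\le\ell_j$.

Split $\Omega_c^+$ into $\Omega_c^+P_M$ and $\Omega_c^+Q_M$. By (i), (ii) and Weyl's inequality,
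$$\ell_j\le\frac{1+\eta}{\mu_{\lceil j/2\rceil}}\mathbf 1\{j\le2M\}+\frac C{\mu_M}.$$
The function $x/(1+x)$ is increasing and subadditive, so
$$s_{j+3}\le(1+\eta)(1-h_{\lceil j/2\rceil})\mathbf 1\{j\le2M\}+C(t/M)^4 .$$
There are at most $N$ indices, and $N(t/M)^8=o(t)$. Minkowski's inequality and (8) give
$$v(\lambda)\le(1+C\eta)\,2tI_0+o(n).$$

*The weight vector.* Let $X\beta=\sum_{j\le n}\xi_j\phi_j$, where the $\xi_j$ are independent standard normal variables. The squared bias of $\hat\beta_\lambda$ is $\sum_{j\le n}(1-s_j)^2\xi_j^2$. Its variance is at most $2n$. By (9), its mean is at most $(1+C\eta)\,2t\int_0^{a^*}h^2\,dx+O(1)$. Hence, with probability tending to one over $\xi$,
$$\|X\beta\|^2=n+o(n),\qquad R^\lambda(\beta)\le(1+C\eta)\,n/\Gamma+o(n).\tag{14}$$

*The competing models.* For $W\in\mathcal F$ of dimension $r$, let $\Pi_W$ be the projection on $W$, and put $x_r=(a_0+2)\log(r+1)+\log n$. Then $\sum_We^{-x_{\dim W}}=O(1/n)$. By Laurent and Massart (2000), each of the events
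$$\chi_r^2>r+2\sqrt{rx}+2x,\qquad\chi_r^2<r-2\sqrt{rx}$$
has probability at most $e^{-x}$.

The variable $\|\Pi_WX\beta\|^2$ is stochastically at most $\chi_r^2$. We can therefore fix a value of $\xi$ that satisfies (14) and also
$$\|\Pi_WX\beta\|^2\le r+o(n)\qquad\text{for all }W\text{ with }r\le2n .$$
With probability $1-O(1/n)$ over $\varepsilon$, we have $\|\Pi_W\varepsilon\|^2\ge r-o(n)$ for all $W$ with $r\le2n$, and $\|\Pi_W\varepsilon\|^2\ge r/2$ for all $W$ with $r>2n$. On that event, every $W\in\mathcal F$ has loss
$$\|X\beta\|^2-\|\Pi_WX\beta\|^2+\|\Pi_W\varepsilon\|^2\ge n-o(n).$$
Every selection rule thus has risk at least $n-o(n)$. Taking $\eta$ small in (14) completes the proof. ∎

### A.3 The Exact Orders

**Proof of Theorem 2, upper bounds.** For $L=0$, use $R_L\le m$ and $R_{BR}\ge2$. Let $L\ge1$. Fix $\beta$ and $\lambda=1/\nu(t)$, and write $r=R^\lambda(\beta)$ and $G=G_L\ge1$.

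If $r\ge cm/G$, then $R_L\le m\le Gr/c$. Suppose instead that $r<cm/G$ for a small constant $c$. Then $K=\lceil Gr\rceil\le m/4$, and Lemma 4 gives $t\le Cr$. By (1) and Assumption 2,
$$\|\Omega b\|_{\Sigma^{-1}}^2\le\kappa\lambda^{-2}\|Xg\|^2\le C\nu(r)^2r .$$
Since $\beta=b+g$, Lemma 3 yields
$$R_L(\beta)\le Cr(1+F)+2K+L+1,\qquad F=E_L(K)\,\nu(r)^2/\nu(K)^2 .$$
It remains to show that $F\le CG$. We use $K\ge Gr$ and $r\le m/G$.

For $L\ge5$, we have $F\le1$.

For $2\le L\le4$,
$$F=\frac{r^8(q+r)^4}{qK^8(q+K)^3}.$$
If $r\le q$, this is at most $16$. If $r>q$, it is at most $16r/(qG^{11})\le16\tau/G^{12}=16G$.

For $L=1$, note that $G=\max\{(m^3q^2)^{1/9},(m^7/q^2)^{1/13}\}$. Then
$$F\le\frac{r^8(q+r)^4}{q^2K^5}\le\frac{8(r^3q^2+r^7/q^2)}{G^5}\le8\Big(\frac{m^3q^2}{G^8}+\frac{m^7}{q^2G^{12}}\Big)\le16G .\qquad∎$$

**Proof of Theorem 2, lower bounds.** Taking $\beta=0$ shows that $\Gamma_L(X)\ge1/2$. This settles $L\ge5$. It also lets us assume that $m$ is large when $L\le1$, and that $\tau$ is large when $2\le L\le4$.

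Take $s=1$ for $L=0$, $s=2$ for $L=1$, and $s=5$ for $2\le L\le4$, so that $V_{L,K}\subset V_{s-1,K}$. In each case we construct $b$ such that the vector $z$ of Lemma 5 has $|\sum_jz_j|\ge1/2$ and $\|z\|\to0$.

Put $\beta=\sqrt m\,b$. If $2K+1\le m/(2s)$, then Lemma 5 and $S\succeq I/(4\kappa)$ show that the squared bias is at least $cm$. For larger $K$, the dimension is at least $m/(2s)$. Together with (2) and Lemma 4, this gives
$$R_L(\beta)\ge cm,\qquad R_{BR}(\beta)\le C\Big\{\frac{m\|\Omega b\|_{\Sigma^{-1}}^2}{\nu(t)^2}+1+t\Big\}\quad\text{for all }t>0.\tag{15}$$
It suffices to show that the expression in braces is at most $Ct$ at $t=m/G_L$, which is at least one.

*Degree $0$.* Let $b_j=j/m$. Then $\sum_jz_j=1-1/m$, $\|z\|\le m^{-1/2}$ and $\Omega b=0$.

*Degree $1$.* Let $b_j=m\varphi(j/m)$, where $\varphi$ is a fixed smooth function with $\varphi''$ supported in $[1/3,2/3]$ and $\int\varphi''=1$. Then $\sum_jz_j=1$ and $\|z\|\le Cm^{-1/2}$.

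The vector $w=\Omega b$ vanishes near both ends and satisfies $|w_j|\le Cm^{-3}$ and $|w_j-w_{j-1}|\le Cm^{-4}$. By (3), $\|w\|_{\Sigma^{-1}}^2\le Cq^2m^{-7}$. The first term in (15) is thus at most
$$\frac{Cm^6q^2}{t^8(q+t)^4}.$$
At $t=m/G_1$, either $t^9q^4=m^6q^2$ or $t^{13}=m^6q^2$. In both cases this term is at most $Ct$.

*Degrees $2$, $3$ and $4$.* Fix a smooth $\chi$ that equals one on $(-\infty,1/3]$ and zero on $[2/3,\infty)$. Define
$$\psi(x)=(x+2)(x+1)x(x-1)\,\chi(x/\tau),\qquad b_j=\psi(m-1-j).$$
On $[-2,\infty)$ we have $|\psi^{(4)}|\le C$ and $|\psi^{(5)}|\le C/\tau$, and $\psi$ vanishes beyond $2\tau/3$. Hence $\|z\|^2\le C/\tau$. By telescoping,
$$\sum_jz_j=(\nabla^4b)_{m-1}-(\nabla^4b)_4=24 .$$

The centered second differences of $\psi$ vanish at $0$ and $-1$. These are exactly the two rows of $D$ that are missing at this end of the window, and $\psi$ vanishes near the other end. Therefore $w=\Omega b$ equals the centered fourth difference of $\psi$ at every coordinate.

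It follows that $w$ has at most $\tau$ nonzero entries, with $w_0=0$, $|w_j|\le C$ and $|w_j-w_{j-1}|\le C/\tau$. Since $1-d\le1/\tau$, formula (3) gives $\|w\|_{\Sigma^{-1}}^2\le C/\tau$. The first term in (15) is at most $Cm^{13}/(\tau t^{12})$, which equals $Ct$ at $t=m\tau^{-1/13}$. ∎

### A.4 Circulant and Seasonal Designs

**Proof of Proposition 1(a).** Fix $\lambda$ and put $h_k=\lambda\mu_k/(f_k+\lambda\mu_k)$, which is nondecreasing in $|k|$. Choose $K\in\{0,\dots,\lfloor m/2\rfloor\}$ at random, with $P(K<k)=\min(1,2h_k^2)$ for $1\le k\le m/2$.

By (1) and Lemma 1, $\beta$ is congruent modulo $V_{2,K}$ to $Q_K(I+\lambda^{-1}\Omega_c^+S)g$. This vector has coefficients $\hat g_k/h_k$ for $|k|>K$, so the average squared bias is at most $2\|g\|_S^2$. The average dimension is at most
$$L+\sum_k(1-2h_k^2)_+\le L+2\sum_k(1-h_k)^2\le L+2v(\lambda).$$
The first inequality uses $x^2+(1-x)^2\ge1/2$. The second uses $\Omega\preceq\Omega_c$. Add the two bounds and minimize over $\lambda$. ∎

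**Proof of Proposition 1(b).** Let $K_0=\lfloor m/4\rfloor$ and $J=\lfloor L/2\rfloor+1$, so that $K_0+J<m/2$. Let $\Pi=P_{K_0+J}-P_{K_0}$, which has rank $2J>L$. Take $S=\Pi+\delta I$ with $\delta>0$.

The space $\Pi V_{L,K_0}$ has dimension at most $L$. Choose $\beta$ in the range of $\Pi$ and orthogonal to this space, with $\|\beta\|^2=m$. For $K\le K_0$ the squared bias is at least $m$, and for $K>K_0$ the dimension is at least $m/2$. Thus $R_L(\beta)\ge m/2$.

Now take $\lambda=1/(16m)$. The vector $b$ minimizes $\|X(\beta-b)\|^2+\lambda b'\Omega b$, so $\|Xg\|^2\le\lambda\beta'\Omega\beta\le1$. Consider the vectors orthogonal both to the range of $\Pi$ and to the affine sequences. On this subspace $u'Su=\delta\|u\|^2$, while $\Omega$ is positive definite. Hence all but $2J+2$ of the $s_j$ tend to zero as $\delta\to0$. For small $\delta$, we obtain $R_{BR}(\beta)\le2J+4\le L+6$. ∎
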